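\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\textbf{Keywords:}\enspace\ignorespaces#1}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\mainmatter

\title{Hidden Randomness and the Wisdom of the Crowd in the Crowdfunding Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hidden Randomness in the Crowdfunding Game}
\institute{}
\maketitle

\begin{abstract}
In the crowdfunding game of Arieli, Koren and Smorodinsky, each backer decides once whether to pledge for a product whose net value is equally likely to be $1$ or $-1$. When moves are simultaneous, even a large crowd often funds a bad product. We ask whether any way of showing backers what others have done can repair this, assuming that private signals take finitely many values and none is conclusive. The answer depends on hidden randomness.

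If the platform is deterministic then, for every population size, observation network, disclosure rule and funding rule, every equilibrium errs with probability at least $(1-p)^2/11$, where $p$ is the accuracy of the strongest signal. With a hidden lottery that has $m$ outcomes the bound is $(1-p)^2/(8m+3)$. Word of mouth attains the order $1/m$ under an ordinary threshold. We place the backers on a ring-shaped network with $m$ layers, let each hear from two contacts, and hide the starting layer. For large odd $m$, the error is $O(1/m)$ in the large-population limit of all symmetric equilibria whose funding probability does not vanish, and such equilibria exist. Finally, for symmetric binary signals, the least equilibrium error over all $n$-player campaigns is asymptotic to an explicit constant times $(\ln n)/n$.

\keywords{Crowdfunding, Information Aggregation, Social Learning, Information Design}
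\end{abstract}

\section{Introduction}

A crowdfunding campaign is meant to raise money and also to find out whether a product should be made. Each potential backer knows a little about the product, and together they know a great deal. Under the all-or-nothing rule, pledges are collected only if the product is funded. One hopes that this rule turns the scattered knowledge into a correct decision.

Arieli, Koren and Smorodinsky \cite{AKS17} identified an obstacle, which they call \emph{social insurance}. If a campaign reliably rejects bad products, then pledging is safe, and so backers with discouraging information pledge too. But then the campaign cannot reject bad products. In their simultaneous game, with binary signals of accuracy $p$, the non-trivial symmetric equilibrium of a large campaign errs with probability approaching $\frac{1-p}{2p}$ even when the threshold is chosen optimally.

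Actual backers see something of what earlier backers did, and the platform has much control over what they see. Does the failure belong to the simultaneous format, or to refundable pledges as such? The theory of social learning suggests an easy cure. Let a group of `guinea pigs' decide in isolation, and show their decisions to everyone else \cite{Sgroi}. In crowdfunding, however, the guinea pigs are insured by the audience that follows them. They too will pledge against their signals.

In this paper we keep the prior and the payoffs of \cite{AKS17}, and each backer still makes a single binary decision. We allow every order of moves, every rule for disclosing past decisions and every rule for funding the product. We show that no deterministic design aggregates information, that a simple design with a hidden starting point comes arbitrarily close to doing so, and how fast the error can vanish.

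\subsection{Toy model and motivating example}\label{sec:toy}

The following example shows how disclosure can work against social insurance. Signals are binary and match the state with probability $p>\frac12$. There are a leader, two panels of $k$ players each ($k$ is odd and large), and an audience of $2k+3$ players. They move in this order, and the threshold is $2k+3$. Each player privately receives one of three recommendations: \emph{pledge}, \emph{decline}, or \emph{judge}. The last means `pledge if and only if your signal is good'. A panel approves if most of its members pledge. The leader is told to judge.

\begin{itemize}
\item If the leader pledges, the first panel is told to judge. The second panel is told to pledge if the first approves, and to judge otherwise. The audience is told to pledge in either case.
\item If the leader declines, the first panel is told to pledge and the second to judge. The audience is told to pledge if the second panel approves, and to decline otherwise.
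\end{itemize}

For each recommendation consider the probability that it is sent and that a pledge would then be collected. Call it $X$ if the product is good and $Y$ if it is bad. Judging is optimal when $\frac{1-p}{p}\le \frac XY\le\frac{p}{1-p}$, and pledging is optimal when the ratio is larger. For the leader $(X,Y)=(1,1)$, and for a judge in the first panel $(X,Y)=(p,1-p)$. For a judge in the second panel the pair tends to $(1-p,1-p)$ as $k$ grows. For members of the two panels and of the audience who are told to pledge, it tends to $(1-p,0)$, $(p,0)$ and $(1,1-p)$, respectively. A player who is told to decline knows that the threshold is out of reach. Obedience is therefore an equilibrium.

In the limit a good product is always funded and a bad one is funded with probability $1-p$. The decision is correct with probability $\frac{1+p}{2}>\frac34$, however weak the signals are. In the simultaneous game the corresponding figure tends to $\frac12$ as $p\to\frac12$.

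The second panel is large and accurate, yet its members do not feel insured. They cannot tell whether their verdict will be used, or whether a bad product is about to be funded over their objection. Honest judgment is thus sustained by the campaign's own mistakes. The question is how rare these mistakes can be made.

\subsection{Main findings}

The \emph{error} of an equilibrium is the probability that a good product is rejected or a bad one is funded. It is one minus the correctness index of \cite{AKS17}. Signals are conditionally IID, take finitely many values, and are informative but never conclusive. We write $p$ for the accuracy of the strongest signal. We prove three results.

\begin{itemize}
\item \emph{Hidden randomness is necessary.} If the platform's only source of randomness is a lottery with $m$ outcomes, then every equilibrium, symmetric or not, has error at least $(1-p)^2/(8m+3)$. This holds for any number of players. The case $m=1$ covers all fixed observation networks with a fixed order of moves (Theorem \ref{thm:lower}).

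\item \emph{A hidden starting point is sufficient.} Arrange the players in a symmetric, locally tree-like ring of $m$ layers and start the campaign at a secret random layer. Tell each player only how many of her two contacts have pledged so far. Fix the threshold at any fraction $q\in(0,1)$ of the population, and let $m$ be odd and large. As the population grows, all symmetric equilibria whose funding probability does not vanish have error $O(1/m)$, and such equilibria exist. The design makes no use of the signal distribution, and by the first result its dependence on $m$ is optimal (Theorem \ref{thm:ring}).

\item \emph{The optimal rate.} For symmetric binary signals, the least error over all $n$-player campaigns and all their equilibria is
$$(1+o(1))\,\frac{1-p}{2p(2p-1)\ln\frac{p}{1-p}}\cdot\frac{\ln n}{n}$$
(Theorem \ref{thm:rate}). So the conclusion of the Condorcet Jury Theorem can be recovered, but its exponential rate cannot.
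\end{itemize}

\subsection{Related Literature}

The simultaneous game was introduced in \cite{AKS17} and developed in \cite{AKS18,AKS24}. At the opposite extreme, Ban and Koren \cite{BK} let each player observe all her predecessors. For the Markov equilibria of their model they bound the public likelihood ratio by the square of that of the strongest signal. {\AA}stebro et al.\ \cite{AFLV} also find inefficient funding in a sequential model. Each of these papers fixes what the players observe. The squared likelihood ratio of \cite{BK} reappears in our Lemma \ref{lem:marked}. It does not bound the informativeness of the funding decision under general disclosure, as the example above shows, so Theorem \ref{thm:lower} needs a further argument.

Cong and Xiao \cite{CX} obtain efficient funding in large sequential campaigns, and Ellman and Hurkens \cite{EH} obtain it when information is costless. In both papers the entrepreneur chooses the price as well as the threshold. Here the price stays at the product's ex-ante value, as in \cite{AKS17}.

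When payoffs do not depend on a funding decision, suitable networks support learning from bounded signals. This is so with a known order of moves \cite{Sgroi,ADLO} and with a random one \cite{ASS}. Theorem \ref{thm:lower} shows that no fixed network with a known order does the same for the funding decision.

Theorem \ref{thm:ring} builds on Banerjee and Fudenberg \cite{BF}. From them we take the use of two observations and the comparison of a best reply with simple imitation. Uncertainty about one's position is studied by Monz\'on and Rapp \cite{MR} and, with only one action visible, by Guarino, Harmgart and Huck \cite{GHH}. These models have no threshold. In ours the weight that a player gives to the bad state is set by the equilibrium itself, and it shrinks as the campaign becomes more accurate.

The construction behind Theorem \ref{thm:rate} borrows two ideas. Kremer, Mansour and Perry \cite{KMP} obtain obedience by sending the same recommendation after different histories. Gershkov and Szentes \cite{GS} run a sequential test on agents who do not know their place in the order.

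Section \ref{sec:model} sets up the model and states the impossibility result. Section \ref{sec:asym} treats word of mouth and the optimal rate. Section \ref{sec:finite} draws consequences for finite populations, and Section \ref{sec:conc} concludes. Full proofs are in Appendix \ref{sec:proofs}.

\section{The Crowdfunding Game with Disclosure}\label{sec:model}

There are $n$ players and two equally likely states, $\omega\in\{H,L\}$. We write $P_\omega$ and $E_\omega$ for probability and expectation given $\omega$. Given the state, the signals $s_i$ are IID with distribution $f_\omega$ on a finite set $S$. Both distributions have full support and $f_H\ne f_L$. Let $\ell(s)=f_H(s)/f_L(s)$, with extreme values $\ell_{\min}<1<\ell_{\max}$, and put
$$r=\max\{\ell_{\max},1/\ell_{\min}\},\qquad p=\frac{r}{1+r}.$$
Signals are \emph{symmetric binary} if $S=\{H,L\}$ and $f_H(H)=f_L(L)=p$. This is the case studied in \cite{AKS17}.

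\begin{definition}
In a \emph{campaign} the platform first draws a lottery $Z$ with finitely many outcomes, independently of the state and the signals. It then approaches each player exactly once and sends her a private message. The identity of the next player and her message are functions of $Z$ and of the earlier actions. The player sees only her message and her signal, and either pledges ($a_i=1$) or declines ($a_i=0$). The event $F$ that the product is funded is determined by $Z$ and the actions.
\end{definition}

The rules of the campaign are commonly known. The utility of player $i$ is $a_i\one_F$ in state $H$ and $-a_i\one_F$ in state $L$. A campaign \emph{has threshold $B$} if $F=\{\sum_i a_i\ge B\}$. It is \emph{deterministic} if $Z$ has a single outcome.

The simultaneous game is the deterministic threshold campaign with constant messages. An observation network is the case where a message lists the actions of a fixed set of predecessors. Displaying the running total is another deterministic campaign. So is letting the firm inspect the whole record and cancel the product by any fixed rule.

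\subsection{Equilibrium}

A strategy maps a message and a signal to a probability of pledging. An \emph{equilibrium} is a Bayes-Nash equilibrium, possibly mixed and asymmetric. For a strategy profile let
$$x=P_H(F),\qquad y=P_L(F),\qquad e=\tfrac12(1-x)+\tfrac12y .$$
We call $e$ the \emph{error}.

An \emph{information set} $I$ is a pair made of a player and a message. Suppose that this player pledges at $I$ and the others follow their strategies. Let $X_I$ and $Y_I$ be the probabilities, in states $H$ and $L$ respectively, that $I$ is reached and the product is funded. Since signals have full support, $X_I=0$ if and only if $Y_I=0$.

\begin{definition}
The set $I$ is \emph{null} if $X_I=Y_I=0$. It is \emph{open} if it is not null and the player declines there with positive probability.
\end{definition}

\begin{lemma}\label{lem:br}
A profile is an equilibrium if and only if, at every $I$, a player with signal $s$ pledges when $\ell(s)X_I>Y_I$ and declines when $\ell(s)X_I<Y_I$. In particular, $X_I\le rY_I$ at every open set of an equilibrium.
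\end{lemma}

\begin{proof}
Given the state, a player's signal is independent of $Z$ and of the other players' signals. So pledging at $I$ with signal $s$ contributes $\frac12(f_H(s)X_I-f_L(s)Y_I)$ to her expected utility, and declining contributes zero. At an open set some $s$ has $\ell(s)X_I\le Y_I$, and $\ell(s)\ge1/r$. \qed
\end{proof}

Our first result applies to every campaign.

\begin{theorem}\label{thm:lower}
For every $n$, every campaign whose lottery has at most $m$ outcomes, and every equilibrium,
$$e\ \ge\ \frac{(1-p)^2}{8m+3}.$$
In particular, every equilibrium of a deterministic campaign has $e\ge(1-p)^2/11$.
\end{theorem}

The proof is in Appendix \ref{app:lower}, and the idea is as follows. By Lemma \ref{lem:br}, a player who uses her signal must fear that a bad product will be funded. One cannot simply add up these fears, because a single rare mistake may frighten arbitrarily many players, as it does in the second panel of Section \ref{sec:toy}. We therefore follow one history, in which everyone who might decline does so. We stop when a constant amount of probability has branched off it. The pledges at these branching points are unlikely to occur many at a time, whatever the platform discloses. Hence a rare mistake cannot account for all of them. A lottery with $m$ outcomes creates $m$ such histories, and one mistake can then serve all $m$.

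It matters that the lottery is hidden. If $Z$ is announced, each outcome defines a deterministic campaign, and the bound $(1-p)^2/11$ applies again. Mixing by the players is no substitute for it, since the theorem covers mixed equilibria.

\section{Asymptotic Analysis}\label{sec:asym}

We now turn to what a hidden lottery can achieve. We first give a simple design that needs no knowledge of the signals, and then optimize over all designs.

\subsection{Word of Mouth}

\begin{definition}
A \emph{ring with $m$ layers} is a partition of the players into layers $V_j$, $j\in\mathbb Z_m$, in which each player has two \emph{contacts} in the preceding layer and is a contact of two players in the next one. We require the following.
\begin{enumerate}
\item For $t<m$, the $2^t$ chains of contacts of length $t$ that start at a given player end at distinct players.
\item Any player can be mapped to any other by an automorphism of the contact relation that rotates the layers.
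\end{enumerate}
\end{definition}

The wrapped butterfly is an example. Its players are the pairs $(j,w)$ with $j\in\mathbb Z_m$ and $w\in\{0,1\}^{\mathbb Z_m}$. The contacts of $(j,w)$ are $(j-1,w)$ and $(j-1,w')$, where $w'$ is $w$ with coordinate $j$ flipped. Disjoint copies of it form a ring for every $n$ divisible by $m2^m$.

In the \emph{word-of-mouth campaign} on a ring, $Z$ is uniform on $\mathbb Z_m$ and the layers move in the order $V_Z,V_{Z+1},\dots,V_{Z+m-1}$. A player's message is the number $k\in\{0,1,2\}$ of her contacts who have already pledged. Thus a player who hears $0$ does not know whether her contacts declined or have not yet been asked. The threshold is $B=\lceil qn\rceil$. A profile is \emph{symmetric} if all players use the same strategy $\sigma(k,s)$.

\begin{theorem}\label{thm:ring}
Fix the signal distributions and $q\in(0,1)$. There are constants $C$ and $m_0$ such that the following holds for every odd $m\ge m_0$ and every sequence of word-of-mouth campaigns with $m$ layers and $n\to\infty$.
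\begin{enumerate}
\item[(a)] For all large $n$ there are symmetric equilibria along which $x_n\to1$.
\item[(b)] Every sequence of symmetric equilibria with $\liminf_n(x_n+y_n)>0$ satisfies
$$\lim_n x_n=1,\qquad \limsup_n y_n\le\frac Cm,\qquad \liminf_n E_H\Big[\frac1n\sum_ia_i\Big]\ge1-\frac Cm .$$
\end{enumerate}
\end{theorem}

Some condition is needed in (b), since for $B>1$ it is an equilibrium for everyone to decline. The lottery has $m$ outcomes, so Theorems \ref{thm:lower} and \ref{thm:ring} together show that the limiting error is of order exactly $1/m$. The last inequality says that nearly everyone buys a good product. Expected utility per player is therefore within $C/m$ of its full-information value $\frac12$ in the limit. If the starting layer is announced, the same network has error at least $(1-p)^2/11$.

To describe the proof, fix a symmetric strategy $\sigma$ and let $a_k^\omega=\sum_sf_\omega(s)\sigma(k,s)$. Call the $t$-th layer to move \emph{wave $t$}. Given $\omega$ and $Z$, the two contacts of a player in wave $t\ge2$ act independently. Hence the probability $\pi_t^\omega$ that a member of wave $t$ pledges satisfies
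\begin{equation}\label{eq:rec}
\pi_0=0,\qquad \pi_{t+1}=a_0(1-\pi_t)^2+2a_1\pi_t(1-\pi_t)+a_2\pi_t^2 ,
\end{equation}
where we omit the superscript $\omega$. Put $\bar\pi=\frac1m\sum_{t=1}^m\pi_t$ and
$$W_0=\sum_{t=0}^{m-1}(1-\pi_t)^2,\qquad W_1=\sum_{t=0}^{m-1}2\pi_t(1-\pi_t),\qquad W_2=\sum_{t=0}^{m-1}\pi_t^2 .$$
In state $\omega$ a player hears $k$ with probability $W_k^\omega/m$. The first lemma extends the non-pivotality argument of \cite{AKS17} to the ring.

\begin{lemma}\label{lem:large}
Fix $m\ge2$ with $\lceil m/2\rceil/m\ne q$. Let symmetric strategies $\sigma^n$ converge to $\sigma$ as $n\to\infty$, with $(x_n,y_n)\to(x,y)$, and compute $\bar\pi^\omega$ and $W_k^\omega$ from $\sigma$. Then $x=1$ if $\bar\pi^H>q$ and $x=0$ if $\bar\pi^H<q$. The same holds for $y$ and $\bar\pi^L$. Moreover, at message $k$,
$$mX_k\to xW_k^H\qquad\text{and}\qquad mY_k\to yW_k^L.$$
\end{lemma}

For $\rho\ge0$, call $\sigma$ a \emph{$\rho$-reply} if $\sigma(k,s)=1$ when $\ell(s)W_k^H>\rho W_k^L$ and $\sigma(k,s)=0$ when $\ell(s)W_k^H<\rho W_k^L$. Here the weights are those generated by $\sigma$ itself. The second lemma is the main step.

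\begin{lemma}\label{lem:key}
There is a constant $C_1$, depending only on $f_H$, $f_L$ and $q$, such that for every $m$ and every $\rho>0$, every $\rho$-reply with $\bar\pi^L\ge q$ satisfies $W_0^H+W_1^H\le C_1$.
\end{lemma}

\subsubsection*{Proof Outline of Theorem \ref{thm:ring}}
A limit of equilibria as in (b) is a $\rho$-reply with $\rho=y/x$. Social insurance rules out $y=0$, so $\bar\pi^L\ge q$. By Lemma \ref{lem:key}, only a fraction $O(1/m)$ of the players hear anything other than `two pledges' when the product is good. When it is bad, a constant fraction hear `no pledges'. That message thus favors state $L$ by a factor of order $m$. Yet someone must be willing to pledge on hearing it, or the campaign would never start. This is possible only if $y=O(1/m)$. Existence follows from a fixed point of a modified best-reply map. The details are in Appendices \ref{app:large}--\ref{app:ring}.

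\subsection{The Optimal Rate}

Let $e_n^*$ be the infimum of the error over all campaigns with $n$ players and all their equilibria.

\begin{theorem}\label{thm:rate}
Suppose that signals are symmetric binary, and let $D=(2p-1)\ln r$. Then
$$\lim_{n\to\infty}\frac{n\,e_n^*}{\ln n}=\frac1{2rD}.$$
For any fixed $q\in(0,1-p)$, the limit is the same if only campaigns with threshold $\lceil qn\rceil$ are allowed.
\end{theorem}

\subsubsection*{Proof Outline of Theorem \ref{thm:rate}}
One signal carries $D$ units of relative entropy. To bring $y$ near $1/n$, about $(\ln n)/D$ players must therefore use their signals when the product is good. They do so only if the expected number who use their signals on a funded bad product is at least $1/r$ times as large. That number is at most $ny$, so $y$ is at least about $(\ln n)/(rDn)$.

To match this, the platform runs a sequential test on players taken in a secret order. When the test fails, it usually advises everyone else to decline. With probability about $(\ln n)/(rDn)$ it lets all of them judge instead, and the product is funded. The details are in Appendix \ref{app:rate}.

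\section{Finite number of players}\label{sec:finite}

Theorem \ref{thm:lower} holds for each $n$, so it can be used to compare large campaigns with small ones. Take symmetric binary signals, three simultaneous players and threshold two. Following one's signal is an equilibrium. Indeed, a good signal makes pledging profitable, while after a bad signal pledging yields
$$(1-p)\big(1-(1-p)^2\big)-p(1-p^2)=p(1-p)(1-2p)<0 .$$
The error of this equilibrium is $3(1-p)^2-2(1-p)^3$. So the order $(1-p)^2$ for deterministic campaigns is sharp.

\begin{corollary}
With symmetric binary signals of any accuracy, every equilibrium of every deterministic campaign, however large, has at least $1/33$ of the error of a majority vote among three sincere players.
\end{corollary}

Theorem \ref{thm:lower} also says how much randomness a given accuracy requires. An error of $e$ calls for a lottery with at least $\frac18\big((1-p)^2/e-3\big)$ outcomes. A campaign that attains the rate of Theorem \ref{thm:rate} thus needs $\Omega(n/\ln n)$ of them.

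\section{Concluding remarks}\label{sec:conc}

With bounded signals, a price equal to the ex-ante value and one decision per backer, the failure found in \cite{AKS17} survives every deterministic design. It can be made arbitrarily small by hiding where the campaign began. A backer who uses her signal must consider it plausible that a bad product is about to be funded. Hidden randomness makes this belief correct for those few backers while the event itself is rare.

Several questions remain. We have determined the best deterministic error, for symmetric binary signals, only up to a constant factor. Theorem \ref{thm:ring} concerns symmetric equilibria, and it lets $n$ grow for fixed $m$. Theorem \ref{thm:rate} concerns the best equilibrium of a campaign that is tuned to $p$. We do not know whether its rate can be reached by a design that is independent of $p$.

\appendix
\section{Proofs}\label{sec:proofs}

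A map $S\to[0,1]$ is a \emph{cutoff rule} if, for some $c\in[0,\infty]$, it equals $1$ where $\ell>c$ and $0$ where $\ell<c$. A limit of cutoff rules is a cutoff rule. Under such a rule a pledge is strictly more likely in state $H$ than in state $L$, unless its probability is $0$ in both states or $1$ in both. Indeed, if $c>1$ then pledges occur only where $f_H>f_L$. If $c<1$ then declines occur only where $f_H<f_L$. If $c=1$ the difference is $\sum_s(f_H(s)-f_L(s))^+>0$.

It is convenient to generate the signals from binary ones. Let $u_i\in\{+,-\}$ satisfy $P_H(u_i=+)=P_L(u_i=-)=p$. Draw $s_i$ from
$$\frac{pf_H-(1-p)f_L}{2p-1}\ \text{ if }u_i=+,\qquad\qquad \frac{pf_L-(1-p)f_H}{2p-1}\ \text{ if }u_i=-.$$
These are probability distributions because $1/r\le\ell\le r$, and $s_i$ then has law $f_\omega$ in state $\omega$.

Fix an equilibrium. Let $h_I$ and $l_I$ be the probabilities of a pledge at $I$ given $u_i=+$ and $u_i=-$. Each player acts only once, so we may realize her behavior with a single independent uniform variable $U_i$ on $[0,1)$. We say that she \emph{would pledge} at $I$ if $u_i=+$ and $U_i<h_I$, or if $u_i=-$ and $U_i<l_I$. This event is defined whether or not $I$ is reached. Its probabilities in states $H$ and $L$ are
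$$\alpha_I=ph_I+(1-p)l_I,\qquad \beta_I=(1-p)h_I+pl_I .$$
We always have $\alpha_I\ge\beta_I/r$. At an open set the player uses a cutoff rule by Lemma \ref{lem:br}, so $h_I\ge l_I$ and
\begin{equation}\label{eq:abh}
\beta_I\le\alpha_I\le h_I .
\end{equation}
After a pledge at a null set the product is almost surely not funded.

\begin{lemma}\label{lem:marked}
Give each open set $I$ a weight $w_I\in[0,h_I]$. Call $I$ \emph{marked} if it is reached and its player $i$ has $u_i=+$ and $U_i<w_I$. Then the number $N$ of marked sets satisfies
$$E_H[N\one_F]\le r^2E_L[N\one_F].$$
\end{lemma}

\begin{proof}
A player pledges at a marked set. Hence, by Lemma \ref{lem:br},
$$P_H(I\text{ marked},F)=pw_IX_I\le rpw_IY_I=r^2(1-p)w_IY_I=r^2P_L(I\text{ marked},F).$$
Now sum over $I$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Write $\varepsilon=1-p<\frac12$. For an outcome $z$ of the lottery, let $x_z$ and $y_z$ be the funding probabilities given $Z=z$.

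The \emph{path} of $z$ is the play in which $Z=z$ and each player declines, unless she pledges with probability one at her information set. Given $Z=z$, actual play can leave the path only through a pledge at an open set or at a null set. The information sets on a path belong to distinct players. Let $I_1,I_2,\dots$ be the open sets on the path, in order. Call $z$ \emph{long} if $\sum_jh_{I_j}\ge\frac12$ and \emph{short} otherwise. Let $\lambda$ be the probability that $Z$ is long.

\medskip\noindent\textbf{Step 1: short outcomes.}
Let $z$ be short. Let $A$ be the event that no player would pledge at the open sets of the path. By \eqref{eq:abh}, $P_\omega(A)\ge\frac12$ in both states. Let $\mathcal N$ be the family of null sets at which the path declines, and let $A'$ be the event that no player would pledge at a set in $\mathcal N$. Given the state, $A$ and $A'$ are independent.

On $A\cap A'$ play follows the whole path. On $A\setminus A'$ it leaves the path at a null set, and funding fails. If the path ends without funding, it follows that $1-x_z\ge\frac12$. If it ends with funding, then
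$$1-x_z+y_z\ge\tfrac12\big(1-P_H(A')+P_L(A')\big).$$
The function $t\mapsto\prod_{I\in\mathcal N}(1-t\beta_I)$ is convex on $[0,1]$, so
$$P_H(A')\le\prod_{I\in\mathcal N}\Big(1-\frac{\beta_I}r\Big)\le1-\frac1r+\frac{P_L(A')}r .$$
In both cases $1-x_z+y_z\ge\frac1{2r}\ge\frac\varepsilon2\ge\varepsilon^2$. Averaging over $z$ gives
\begin{equation}\label{eq:short}
1-\lambda\le 2e/\varepsilon^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: long outcomes produce marks in state $H$.}
Let $z$ be long, and let $k$ be the first index with $\sum_{j\le k}h_{I_j}\ge\frac12$. Put $w_j=h_{I_j}$ for $j<k$, and choose $w_k\le h_{I_k}$ so that $\sum_{j\le k}w_j=\frac12$. Do this for every long outcome. Let $w_I$ be the largest weight that $I$ receives, or zero if it receives none. Then $\sum_Iw_I\le m/2$. Define $N$ from these weights as in Lemma \ref{lem:marked}.

Fix a long $z$ again. For $j\le k$ consider the event that the players at $I_1,\dots,I_{j-1}$ would decline, while the player $i$ at $I_j$ has $u_i=+$ and $U_i<w_j$. These events are disjoint. By \eqref{eq:abh}, their union has probability in state $H$ at least
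$$\sum_{j\le k}pw_j\prod_{j'<j}(1-w_{j'})=p\Big(1-\prod_{j\le k}(1-w_j)\Big)\ge p\big(1-\exp(-\tfrac12)\big)>\frac{3p}8 .$$
On the $j$-th event, given $Z=z$, either $I_j$ is reached and marked, or play leaves the path earlier at a null set and funding fails. Therefore $P_H(N\ge1,F\mid Z=z)\ge\frac{3p}8-(1-x_z)$, and
\begin{equation}\label{eq:longH}
E_H[N\one_F]\ge\frac{3p\lambda}8-(1-x).
\end{equation}

\medskip\noindent\textbf{Step 3: marks rarely accumulate in state $L$.}
Let $w^i$ be the largest weight of an information set of player $i$. Let $M$ be the number of players with $u_i=+$ and $U_i<w^i$. Each player is approached once, so $N\le M$. Hence
$$N\one_F\le m\one_F+(M-m)^+\le m\one_F+\binom M{m+1}.$$
In state $L$, $M$ is a sum of independent indicators with total mean at most $\varepsilon m/2$. Thus
$$E_L\binom M{m+1}\le\frac{(\varepsilon m/2)^{m+1}}{(m+1)!}\le\varepsilon^2\,\frac{4(m/4)^{m+1}}{(m+1)!}\le\frac{\varepsilon^2}8 .$$
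The last inequality is an equality at $m=1$. Passing from $m$ to $m+1$ multiplies its left side by $\frac14(1+\frac1m)^{m+1}\frac{m+1}{m+2}<1$. We conclude that
\begin{equation}\label{eq:longL}
E_L[N\one_F]\le my+\varepsilon^2/8 .
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
Combine \eqref{eq:longH}, \eqref{eq:longL} and Lemma \ref{lem:marked}, with $r^2=p^2/\varepsilon^2$, and divide by $p$. This gives
$$\frac{3\lambda}8\le\frac{1-x}p+\frac{my}{\varepsilon^2}+\frac18\le\frac{2me}{\varepsilon^2}+\frac18 .$$
Adding $\frac38$ times \eqref{eq:short} yields $\frac14\le(2m+\frac34)e/\varepsilon^2$. That is, $e\ge\varepsilon^2/(8m+3)$. \qed

\subsection{Proof of Lemma \ref{lem:large}}\label{app:large}

Condition on $\omega$ and $Z$, and let $K=\sum_ia_i$. By the symmetry of the ring, the law of $K$ does not depend on $Z$. Call a player's signal and private randomization her \emph{data}. Changing the data or the action of one player changes at most $2^m$ actions. By the bounded differences inequality, $K/n\to\bar\pi^\omega$ in probability. This proves the claims about $x$ and $y$.

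Next we show that
\begin{equation}\label{eq:anti}
P_\omega(|K-B|\le4^m)\to0 .
\end{equation}
Suppose first that the limit values $\pi_1,\dots,\pi_m$ all lie in $\{0,1\}$. By \eqref{eq:rec} they are all $0$, all $1$, or alternate as $1,0,1,\dots$. Then $\bar\pi\ne q$, and \eqref{eq:anti} follows.

Otherwise let $\pi_t$ be the first value in $(0,1)$. It equals $a_k$ for some $k\in\{0,2\}$, so $0<a_k<1$. By induction, in wave $t$ and in every later wave, message $k$ has positive probability and the pledge probability lies in $(0,1)$. By bounded differences again, with probability tending to one a positive fraction of the last wave hears $k$. Given the earlier waves, these players pledge independently with a probability that tends to $a_k$. So each value of $K$ has conditional probability $O(n^{-1/2})$, and \eqref{eq:anti} follows.

Now fix a player $i$. Her message is determined by the data of the earlier players who are linked to her by chains of contacts. There are fewer than $2^m$ of them. Resample their data independently, and let $K'$ be the resulting total. Then $K'$ has the law of $K$ and is independent of $i$'s original message. It differs by at most $4^m$ from the total obtained with the original data when $i$ is made to pledge. By \eqref{eq:anti}, the probability that $i$ hears $k$ and the product is funded after her pledge equals
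$$P_\omega(i\text{ hears }k\mid Z)\,P_\omega(F)+o(1).$$
Averaging over $Z$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}

In each state write $d=a_0$, $\gamma=2a_1-1$ and $b=1-a_2$, with a subscript for the state when needed. The recursion \eqref{eq:rec} becomes
\begin{equation}\label{eq:inc}
\pi_{t+1}-\pi_t=d(1-\pi_t)^2+\gamma\pi_t(1-\pi_t)-b\pi_t^2 .
\end{equation}
Summing over $t$ gives
\begin{equation}\label{eq:tel}
\sum_{k=0}^2W_k\Big(a_k-\frac k2\Big)=dW_0+\frac\gamma2W_1-bW_2=\pi_m .
\end{equation}

\medskip\noindent\textbf{Step 1: $W_1^H$ is bounded.}
Let $\Delta_k(s)=f_H(s)W_k^H-\rho f_L(s)W_k^L$. Subtract $\rho$ times \eqref{eq:tel} for $L$ from \eqref{eq:tel} for $H$. Since $\sigma$ is a $\rho$-reply, we obtain
\begin{equation}\label{eq:imp}
\sum_s\Delta_0(s)^++\frac12\sum_s|\Delta_1(s)|+\sum_s\Delta_2(s)^-=\pi_m^H-\rho\pi_m^L\le1 ,
\end{equation}
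where all terms on the left are non-negative. As $f_H$ is not a multiple of $f_L$, the number $\kappa=\min_{c\ge0}\sum_s|f_H(s)-cf_L(s)|$ is positive. Hence $W_1^H\le2/\kappa$.

It remains to bound $W_0^H$. Suppose to the contrary that there is a sequence of triples $(m,\rho,\sigma)$ as in the lemma with $W_0^H\to\infty$, and hence $m\to\infty$. We may assume that $\sigma$ converges. All limits below are taken along this sequence, and all inequalities are claimed only for terms far enough along it.

\medskip\noindent\textbf{Step 2: the campaign starts slowly.}
By \eqref{eq:rec} and the concavity of $v(1-v)$, we have $\pi_{t+1}(1-\pi_{t+1})\ge(1-\pi_t)^2d(1-d)$. Thus $W_0^Hd_H(1-d_H)\le\frac12W_1^H+\frac14$, and $d_H$ tends to $0$ or to $1$.

If $d_H\to1$, every signal pledges with positive probability at message $0$, so $\rho W_0^L\le W_0^H$. The first sum in \eqref{eq:imp} is then at least $W_0^H\sum_s(f_H(s)-f_L(s))^+$, which is unbounded. Hence $d_H\to0$. Every signal therefore declines with positive probability at message $0$, and
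\begin{equation}\label{eq:zero}
\rho W_0^L\ge\ell_{\max}W_0^H .
\end{equation}
Also $d_L>0$, because $\bar\pi^L>0$. So $0<\pi_1^\omega<1$, all the weights $W_k^\omega$ are positive, and each $\sigma(k,\cdot)$ is a cutoff rule. In particular $d_H/r\le d_L\le d_H$ and $\gamma_L\le\gamma_H$.

\medskip\noindent\textbf{Step 3: what the incentives require.}
Let $\gamma_H^*$ and $\gamma_L^*$ be the limits of $\gamma_H$ and $\gamma_L$. The sequence $\pi_t^L$ reaches $q$, and $\pi_{t+1}\le d+2\pi_t$. So just before it first does so, it lies in $[\frac{q-d_L}2,q)$ and has a positive increment. By \eqref{eq:inc} and $d_L\to0$, this gives $\gamma_L^*\ge0$. The limit rule at message $1$ is thus a cutoff rule with $a_1^L\ge\frac12$. Consequently
\begin{equation}\label{eq:cases}
\text{either}\quad0\le\gamma_L^*<\gamma_H^*\qquad\text{or}\qquad\gamma_L^*=\gamma_H^*=1 .
\end{equation}

Some signal pledges with positive probability at message $1$, so $\rho W_1^L\le\ell_{\max}W_1^H$. In the second case of \eqref{eq:cases} every signal does, so $\rho W_1^L\le\ell_{\min}W_1^H$. Put $R_\omega=W_0^\omega/W_1^\omega$. Together with \eqref{eq:zero} we get
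\begin{equation}\label{eq:R}
R_L\ge R_H\to\infty,\qquad\text{and}\qquad R_L\ge\frac{\ell_{\max}}{\ell_{\min}}R_H\quad\text{if }\gamma_L^*=1 .
\end{equation}
The remaining steps show that the dynamics contradict \eqref{eq:R}.

\medskip\noindent\textbf{Step 4: in state $L$ the pledge probability climbs to one.}
By \eqref{eq:R}, $W_1^L=o(m)$. Since $\sum_{t<m}\pi_t^L\ge qm-1$, it follows that $\max_t\pi_t^L\to1$ and $W_2^L\ge(q-o(1))m$. By \eqref{eq:tel}, $b_LW_2^L\le d_Lm+\frac12W_1^L=o(m)$. Hence $b_L\to0$.

Let $g$ be the quadratic map in \eqref{eq:rec} for state $L$. Its derivative is affine, and $g'(0)=2(a_1^L-a_0^L)>0$. So on any interval $[v,1]$ we have $g\ge\min\{g(v),g(1)\}$. Fix $c\in(0,1)$, and let $v$ be the value of $\pi_t^L$ just before it first reaches $c$. Then $g(v)\ge c$ and $g(1)=1-b_L\ge c$. Hence $\pi_t^L$ never falls below $c$ after reaching it. In particular $\pi_m^L\to1$.

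Now \eqref{eq:imp} gives $\rho\le1/\pi_m^L=1+o(1)$. Signals that decline at message $2$ have $\Delta_2(s)\le0$, so $b_HW_2^H\le\rho b_LW_2^L$. Writing $Q_\omega=1+b_\omega W_2^\omega$, we conclude that
\begin{equation}\label{eq:Q}
Q_H\le(1+o(1))Q_L .
\end{equation}

\medskip\noindent\textbf{Step 5: a lower bound on $R_H$.}
Let $\Lambda=\ln(1/d_H)\to\infty$. Let $\varphi(\gamma)=\gamma/\ln(1+\gamma)$, with $\varphi(0)=1$. This function is continuous and strictly increasing on $[0,\infty)$.

By \eqref{eq:cases}, $\gamma_H^*>0$. In both states $\pi_{t+1}\le d_H+(1+\gamma_H)\pi_t$, so $\pi_t\le d_H(1+\gamma_H)^t/\gamma_H$. This tends to zero uniformly for $t\le t_0=(\Lambda-\sqrt\Lambda)/\ln(1+\gamma_H)$. Since $\pi_m^L\to1$, we have $m>t_0$, and therefore $W_0^H\ge(1-o(1))t_0$. By \eqref{eq:tel}, $\gamma_HW_1^H\le2Q_H$. Hence
\begin{equation}\label{eq:RH}
R_H\ge(1-o(1))\frac{\Lambda\,\varphi(\gamma_H^*)}{2Q_H}.
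\end{equation}

\medskip\noindent\textbf{Step 6: an upper bound on $R_L$.}
In this step all quantities refer to state $L$. With $\Gamma=\gamma+d$, the increment \eqref{eq:inc} at $\pi$ equals
$$d(1-\pi)(1-2\pi)+\Gamma\pi(1-\pi)-b\pi^2 .$$
We have $g\le d+\frac34<\frac45$ on $[0,\frac12]$. So the first step that reaches $\frac45$ starts at some $\pi\in(\frac12,\frac45)$. Its increment is positive, which forces $\Gamma>b\ge0$.

Fix $\eta\in(0,\frac1{10})$, and let $T$ be the first time with $\pi_T\ge\eta$. For $t<T$, using $b<\Gamma$,
$$\pi_{t+1}-\pi_t\ge(1-3\eta)(d+\Gamma\pi_t).$$
This has two consequences. First, $(T-1)(1-3\eta)d\le\pi_{T-1}<\eta$, so $dT\le\frac32\eta$. Second, $\pi_{t+1}\ge(1+\Gamma)^{1-3\eta}\pi_t$ for $t<T$. Since $\pi_1=d$ and $\pi_T\le1$, this yields
$$\Gamma T\le\Gamma+\frac{\varphi(\Gamma)\ln(1/d)}{1-3\eta}=(1+o(1))\frac{\Lambda\,\varphi(\gamma_L^*)}{1-3\eta}.$$

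By Step 4, $\pi_t\ge\eta$ for $t\ge T$, so $W_0\le T+W_1/(2\eta)$. As $W_1=o(W_0)$, we get $W_0\le(1+o(1))T$, and hence $dW_0\le2\eta$. Then \eqref{eq:tel} and $\pi_m\to1$ give
$$\tfrac12\Gamma W_1\ge\tfrac12\gamma W_1=\pi_m+bW_2-dW_0\ge(1-3\eta)Q_L .$$
Combining these estimates,
\begin{equation}\label{eq:RL}
R_L\le(1+o(1))\frac{\Lambda\,\varphi(\gamma_L^*)}{2(1-3\eta)^2Q_L}.
\end{equation}

Since $\eta$ is arbitrary, \eqref{eq:Q}, \eqref{eq:RH} and \eqref{eq:RL} imply $\limsup R_L/R_H\le\varphi(\gamma_L^*)/\varphi(\gamma_H^*)$. This bound is below $1$ in the first case of \eqref{eq:cases} and equals $1$ in the second. Either way it contradicts \eqref{eq:R}. \qed

\subsection{Proof of Theorem \ref{thm:ring}}\label{app:ring}

Take $m$ odd and large, so that $\lceil m/2\rceil/m=\frac{m+1}{2m}\ne q$. Below, how large $m$ must be depends only on $f_H$, $f_L$ and $q$.

\medskip\noindent\textbf{Step 1: limit points.}
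Let $(\sigma,x,y)$ be a limit as in Lemma \ref{lem:large}. Suppose that $\sigma$ is a $\rho$-reply with $\rho=y/\tilde x$ for some $\tilde x\in(0,1]$. We claim that, for a constant $C$,
\begin{equation}\label{eq:claim}
x=1,\qquad y\le C/m,\qquad\bar\pi^H\ge1-C/m,\qquad W_k^H>0\ \text{ for }k=0,1,2 .
\end{equation}

If $y=0$, then $\rho=0$, and $W_0^H\ge1$ forces $\sigma(0,\cdot)=1$. Then $W_2^H\ge1$, which forces $\sigma(2,\cdot)=1$. Everyone pledges and $y=1$, a contradiction. So $y>0$, and $\bar\pi^L\ge q$ by Lemma \ref{lem:large}. Lemma \ref{lem:key} now gives
\begin{equation}\label{eq:few}
m(1-\bar\pi^H)\le\sum_{t<m}(1-\pi_t^H)=W_0^H+\tfrac12W_1^H\le C_1,\qquad W_2^H\ge m-C_1 .
\end{equation}
For large $m$ this implies $\bar\pi^H>q$, so $x=1$. Moreover $(1-a_2^H)W_2^H\le m(1-\bar\pi^H)\le C_1$. So for large $m$ every signal pledges with positive probability at message $2$, and
\begin{equation}\label{eq:two}
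\rho W_2^L\le\ell_{\min}W_2^H\le\ell_{\min}m .
\end{equation}

Let $c=\min\{1-q,\frac12(1-\ell_{\min})\}$. We show that $\sum_{t<m}(1-\pi_t^L)\ge cm$. This is clear if $\bar\pi^L=q$. If $\bar\pi^L>q$, then $y=1$ and $\rho\ge1$, so by \eqref{eq:two} the sum is at least $\frac12(m-W_2^L)\ge cm$. The Cauchy--Schwarz inequality now gives $W_0^L\ge c^2m$.

Since $\bar\pi^L>0$, some signal pledges with positive probability at message $0$. Therefore
$$y\le\rho\le\frac{rW_0^H}{W_0^L}\le\frac{rC_1}{c^2m}.$$

Finally, $W_0^H\ge1$, and $W_2^H>0$ by \eqref{eq:few}. If $W_1^H=0$, then $\pi_0^H,\dots,\pi_{m-1}^H$ lie in $\{0,1\}$, and by full support they are the same in state $L$. This would give $c^2m\le W_0^L=W_0^H\le C_1$, which fails for large $m$. So \eqref{eq:claim} holds with $C=rC_1/c^2$.

\medskip\noindent\textbf{Step 2: part (b).}
Take any subsequence along which $(\sigma^n,x_n,y_n)$ converges, say to $(\sigma,x,y)$. Then $x+y>0$. By Lemmas \ref{lem:br} and \ref{lem:large}, $\sigma(k,s)=1$ when $\ell(s)xW_k^H>yW_k^L$, and $\sigma(k,s)=0$ when the reverse strict inequality holds.

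If $x=0$, then $y>0$ and $\sigma(0,\cdot)=0$. This gives $\bar\pi^L=0$ and $y=0$, a contradiction. So $x>0$, and Step 1 applies with $\tilde x=x$. Every limit point thus satisfies \eqref{eq:claim}, which proves (b).

\medskip\noindent\textbf{Step 3: part (a).}
By the symmetry of the ring, under a symmetric profile $\sigma$ the numbers $X_k(\sigma)$ and $Y_k(\sigma)$ are the same for all players. Define
$$\tilde X_k(\sigma)=\max\Big\{X_k(\sigma),\frac{W_k^H(\sigma)}{2m}\Big\}.$$
Map $\sigma$ to the set of strategies that pledge when $\ell(s)\tilde X_k(\sigma)>Y_k(\sigma)$ and decline when $\ell(s)\tilde X_k(\sigma)<Y_k(\sigma)$. These functions are continuous in $\sigma$, so the correspondence has a closed graph and non-empty convex values. Kakutani's theorem gives a fixed point $\sigma^n$ for each $n$.

Along any convergent subsequence, Lemma \ref{lem:large} shows that the limit is a $\rho$-reply with $\rho=y/\max\{x,\frac12\}$. By Step 1, $x=1$ and all $W_k^H$ are positive. Hence $x_n\to1$ and $mX_k(\sigma^n)/W_k^H(\sigma^n)\to1$ along the whole sequence. So $\tilde X_k(\sigma^n)=X_k(\sigma^n)$ for all large $n$, and $\sigma^n$ is an equilibrium by Lemma \ref{lem:br}. \qed

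\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\textbf{Lower bound.}
Consider a sequence of campaigns and equilibria. We may assume that $e\le(\ln n)/(rDn)$, since otherwise the bound holds. Then $x\to1$ and $\ln(1/y)\ge(1-o(1))\ln n$.

Apply Lemma \ref{lem:marked} with $w_I=h_I$ at every open set. The number $N$ is at most the number of players with $u_i=+$. By Hoeffding's inequality, the latter exceeds its mean by $n^{2/3}$ with probability $o(1/n)$ in each state. Hence
$$E_L[N\one_F]\le y\big((1-p)n+n^{2/3}\big)+o(1),\qquad E_H[N\one_{F^c}]\le(1-x)\big(pn+n^{2/3}\big)+o(1).$$
Since $r^2(1-p)=rp$ and $r>1$, Lemma \ref{lem:marked} gives
\begin{equation}\label{eq:EN}
E_H[N]\le(1+o(1))\,pn\,(ry+1-x)+o(1)\le(1+o(1))\,2rpne+o(1).
\end{equation}

Let the \emph{transcript} consist of $Z$ and the actions, cut off after the first pledge at a null set if there is one. It determines $F$ almost surely. Let $\mathcal K$ be the relative entropy of its law in state $H$ with respect to its law in state $L$. Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws. By the data processing inequality,
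\begin{equation}\label{eq:KL}
\mathcal K\ge\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2\ge(1-o(1))\ln n .
\end{equation}

By the chain rule, $\mathcal K=\sum_I\nu_I\,\mathrm{kl}(\alpha_I,\beta_I)$, where $\nu_I$ is the probability in state $H$ that $I$ occurs in the transcript. The action at $I$ is a garbling of the signal with probability $\max\{h_I,l_I\}$, and is the constant $0$ otherwise. One signal has relative entropy $\mathrm{kl}(p,1-p)=D$. By convexity and data processing,
$$\mathrm{kl}(\alpha_I,\beta_I)\le D\max\{h_I,l_I\}.$$

At open sets the maximum is $h_I$, so they contribute at most $DE_H[N]/p$ to $\mathcal K$. At null sets the maximum is at most $\alpha_I/(1-p)$. The transcript contains at most one pledge at a null set, so these sets contribute at most $D/(1-p)$. At all other sets $\alpha_I=\beta_I=1$, and they contribute nothing. With \eqref{eq:EN} and \eqref{eq:KL} we obtain
$$(1-o(1))\ln n\le(1+o(1))\,2rDne+O(1),$$
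which is the lower bound.

\medskip\noindent\textbf{Upper bound.}
Fix $q\in(0,1-p)$ and $\delta\in(0,r^2-1)$. For large $n$ set
$$B=\lceil qn\rceil,\quad k=\Big\lceil\frac{\ln n}{\ln r}\Big\rceil,\quad\mu=\frac k{2p-1},\quad T=\lfloor\sqrt n\rfloor,\quad\eta=\frac{(1+\delta)\mu}{rn}.$$
Note that $\mu=(1+o(1))(\ln n)/D$. The lottery draws a uniformly random order of the players, and an independent coin that shows heads with probability $\eta$. Messages are the three recommendations of Section \ref{sec:toy}.

The platform sends \emph{judge} until pledges outnumber declines by $k$. If this happens within the first $T$ moves, the test \emph{succeeds}, and all remaining players are told to \emph{pledge}. Otherwise it \emph{fails} after $T$ moves. All remaining players are then told to \emph{judge} if the coin shows heads, and to \emph{decline} if it does not. A successful test leads to funding, since $n-T\ge B$. We verify that obedience is an equilibrium.

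Let $\tau$ be the first time at which the $\pm1$ random walk generated by an infinite sequence of signals reaches $k$. In state $H$ it is a sum of $k$ IID passage times, each with mean $1/(2p-1)$. So $E_H[\tau]=\mu$ and $\tau/\mu\to1$ in probability. By Hoeffding's inequality, $P_H(\tau>T)=o(1/n)$. In state $L$ the gambler's ruin formula gives $P_L(\tau<\infty)=r^{-k}\le1/n$.

Because the order is uniform, $nX_I$ is the sum over positions $t$ of the probability that the $t$-th player receives the message of $I$ and the product is funded if she pledges. The same holds for $nY_I$.

Consider first the message \emph{judge}. In state $H$ we have $nX_I\le E_H[\tau]+nP_H(\tau>T)$. A forced pledge can only hasten success, so also $nX_I\ge E_H[\tau\one_{\{\tau\le T\}}]$. Hence $nX_I=(1+o(1))\mu$.

In state $L$, a forced pledge during the test raises the walk by at most $2$. The test then succeeds with probability at most $r^2/n$, and funding requires either success or heads. So the first $T$ positions contribute at most $T(r^2/n+\eta)=o(1)$ to $nY_I$. A later position is told to judge exactly when the test fails and the coin shows heads. The product is then funded with probability tending to one, since $q<1-p$. Hence
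$$nY_I=(1+o(1))\,n\eta=(1+o(1))\frac{(1+\delta)\mu}r .$$
Thus $X_I/Y_I\to r/(1+\delta)\in(1/r,r)$, and judging is optimal by Lemma \ref{lem:br}.

At the message \emph{pledge} we have $X_I\to1$ and $Y_I\le1/n$, so pledging is optimal. After the message \emph{decline} there can be at most $T+1<B$ pledges, so the set is null and declining is optimal. Obedience is therefore an equilibrium for large $n$. Its error is at most
$$\frac12\Big(P_H(\tau>T)+\frac1n+\eta\Big)=(1+\delta+o(1))\frac{\ln n}{2rDn}.$$
Letting $\delta\to0$ completes the proof. \qed

\end{document}
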